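\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amssymb,fullpage}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\PP{\mathcal P}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\newcommand{\dt}{\,\mathrm{d}t}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title{Universal starting points for moving observations of beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask where finitely many point sensors should start in order to observe a periodic beam, in arbitrarily short time, whatever pairwise distinct constant speeds they are given. Four suitable starting points achieve this, and no three do. For the periodic Schr\"odinger equation the minimal number is three, and we determine all finite families of uniformly moving sensors that observe it. Four questions of Jaming and Komornik are answered along the way.
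\end{abstract}

\maketitle

\section{Introduction}

On a straight line of space-time, a solution of the periodic Schr\"odinger or beam equation becomes a nonharmonic Fourier series. Ingham's theorem \cite{Ingham} and its refinements by Kahane \cite{Kahane} and Haraux \cite{Haraux} are therefore well suited to sensors that move with constant speed. We refer to \cite{KL} for this method, and to Khapalov \cite{Khapalov} for other approaches to mobile sensors.

We work on the circle $\RR/2\pi\ZZ$. A \emph{sensor} with \emph{speed} $a\in\RR$ and \emph{starting point} $\xi\in\RR$ records the function $u(t,\xi-at)$. A finite family of sensors \emph{observes} an equation if the $L^2(0,T)$ norms of its records control the norm of the initial data. For the equations below, this property does not depend on $T>0$. Our work is motivated by the following results.

\begin{theorem}[Jaming and Komornik \cite{JK}]\label{t11}\mbox{}
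\begin{enumerate}[\upshape (i)]
\item A single sensor observes the Schr\"odinger equation exactly when $a\notin\ZZ$.
\item Two sensors with different integer speeds never observe it. Neither does any finite family of sensors with integer speeds and a common starting point.
\item A single sensor observes the beam equation exactly when $a\ne0$ and the equation $k^2+m^2=a(k-m)$ has no integer solution other than $(0,0)$.
\end{enumerate}
\end{theorem}

The same paper relates the observation of the beam by two sensors to the cycles of a graph. Y.~Wang and M.~Wang \cite{WW} developed this idea into a criterion for two sensors and a large class of dispersive equations. They point out that three or more sensors are much harder to treat in this way \cite[Remark 1.6 (iv)]{WW}. For a single sensor, $L^1$ estimates were obtained in \cite{JKSW}, and curved trajectories were studied by Haak, Jaming, M.~Wang and Y.~Wang \cite{HJWW}.

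These criteria for straight lines involve only the speeds, since a translation takes two non-parallel lines to lines through the origin. With more sensors the starting points matter, and one may hope that a good choice of them makes up for every bad choice of speeds. Let us call $(\xi_1,\ldots,\xi_m)$ \emph{universal} for an equation if the sensors starting from these points observe it for \emph{all} pairwise distinct speeds $a_1,\ldots,a_m$. (Some restriction on the speeds is needed, since finitely many sensors at rest always fail.) Do universal starting points exist, and how many are needed?

We begin with the Schr\"odinger equation $u_t+iu_{xx}=0$, for which we characterize all finite observing families. For three integer speeds we obtain the estimate
\begin{equation}\label{11}
\sum_{j=1}^3\int_0^T\abs{u(t,\xi_j-a_jt)}^2\dt\ge c_T\abs{\sin\Delta}\norm{u_0}_{L^2}^2,
\qquad
\Delta:=\det\begin{pmatrix}1&1&1\\a_1&a_2&a_3\\ \xi_1&\xi_2&\xi_3\end{pmatrix},
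\end{equation}
where $c_T>0$ depends only on $T$. It follows that the smallest universal families have three points, and we find all of them.

Our main result concerns the beam equation $u_{tt}+u_{xxxx}=0$, where the minimal number is four. For instance, if $(\xi_1,\xi_2,\xi_3,\xi_4)=(0,1,\sqrt2,\sqrt3)$, then
\begin{equation*}
\sum_{j=1}^4\int_0^T\abs{u(t,\xi_j-a_jt)}^2\dt\asymp\norm{u_0}_{L^2}^2+\norm{u_1}_{H^{-2}}^2
\end{equation*}
for any four distinct real speeds and any $T>0$. We write $A\ll B$ when $A\le CB$ with a constant $C$ independent of the solution, and $A\asymp B$ when $A\ll B\ll A$; the constants may depend on the sensors and on $T$. Three points are never universal, because
\begin{equation}\label{12}
\sin\frac{9(x+5t-\xi_1)}2\,\sin\frac{4(x+10t-\xi_2)}2\,\sin\frac{x+13t-\xi_3}2
\end{equation}
is a $2\pi$-periodic solution for all $\xi_1,\xi_2,\xi_3$. We also show that two distinct non-integer speeds suffice for all starting points. Together with our results on the Schr\"odinger equation, this answers questions (i)--(iv) of \cite[Section 6]{JK}.

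Finally we let the starting points be arbitrary. We prove that a nonzero vibration of the beam can vanish along lines of only $O(\log\log A)$ different speeds in $[-A,A]$, as $A\to\infty$. Beyond this number of speeds, the beam and the Schr\"odinger equation are observed by the same families. We do not know whether an absolute bound holds here.

Section \ref{s2} contains the Ingham type inequality that we use. The Schr\"odinger equation is treated in Section \ref{s3}, the main theorem on beams in Section \ref{s4}, and arbitrary starting points in Section \ref{s5}. Some remaining questions are collected in Section \ref{s6}.

\section{Ingham type inequalities on lines}\label{s2}

We use the following classical result. For the term $\gamma t$, see \cite[Theorem 4.5]{KL}.

\begin{TA}[Ingham, Kahane, Haraux]
Let $\Lambda\subset\RR$ contain $0$. Assume that for each $\rho>0$ only finitely many pairs $\lambda,\lambda'\in\Lambda$ satisfy $0<\abs{\lambda-\lambda'}\le\rho$. Then, for every bounded interval $I$ of positive length,
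\begin{equation*}
\int_I\Big|\gamma t+\sum_{\lambda\in\Lambda}b_\lambda e^{i\lambda t}\Big|^2\dt\asymp\abs{\gamma}^2+\sum_{\lambda\in\Lambda}\abs{b_\lambda}^2 .
\end{equation*}
\end{TA}

Set $\PP:=\set{(k,\pm k^2):k\in\ZZ}$. We always write its points as $p=(k,\omega)$, and we call $p$ \emph{upper} if $\omega\ge0$ and \emph{lower} if $\omega<0$. All solutions in this paper have the form
\begin{equation}\label{21}
u(t,x)=\gamma t+\sum_{p\in\PP}c_pe^{i(\omega t+kx)},\qquad
\norm u^2:=\abs\gamma^2+\sum_{p\in\PP}\abs{c_p}^2<\infty .
\end{equation}
The \emph{support} of $u$ will mean the set $\set{p:c_p\ne0}$. Given a speed $a$, the \emph{level} of $p$ is the number $\ell_a(p):=\omega-ak$.

\begin{lemma}\label{l21}
For every sensor $(a,\xi)$ and every bounded interval $I$ of positive length,
\begin{equation}\label{22}
\int_I\abs{u(t,\xi-at)}^2\dt\asymp\abs\gamma^2+\sum_\lambda\Big|\sum_{\ell_a(p)=\lambda}c_pe^{ik\xi}\Big|^2\ll\norm u^2 .
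\end{equation}
\end{lemma}

\begin{proof}
The levels of two upper points differ by $(k-k')(k+k'-a)$. If this product is nonzero, then both factors are bounded away from zero by a constant depending only on $a$. If moreover its modulus is at most $\rho$, then both factors are bounded, which leaves finitely many pairs $k,k'$. The same holds for two lower points. The levels of an upper and a lower point differ by $k^2+k'^2-a(k-k')$, which tends to infinity with $\abs k+\abs{k'}$. Hence Theorem A applies to $\Lambda=\ell_a(\PP)$. The last inequality holds because at most four points share a level.
\end{proof}

Given sensors $z_j=(a_j,\xi_j)$, $1\le j\le m$, we put
\begin{equation*}
Q(u):=\sum_{j=1}^m\int_0^T\abs{u(t,\xi_j-a_jt)}^2\dt .
\end{equation*}
The direct inequality $Q(u)\ll\norm u^2$ always holds. The family observes an equation when its solutions also satisfy $\norm u^2\ll Q(u)$. By \eqref{22} we may give each sensor its own time interval without changing this property, so arbitrary segments of the lines are covered.

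We say that $u$ is \emph{invisible} to the sensor $(a,\xi)$ if its record vanishes, that is, if
\begin{equation}\label{23}
\gamma=0\qtq{and}\sum_{\ell_a(p)=\lambda}c_pe^{ik\xi}=0\qtq{for all}\lambda .
\end{equation}
In that case no level contains exactly one point of the support.

\section{The Schr\"odinger equation on the circle}\label{s3}

The $2\pi$-periodic solutions of $u_t+iu_{xx}=0$ with initial data $u_0\in L^2(0,2\pi)$ are
\begin{equation*}
u(t,x)=\sum_{k\in\ZZ}c_ke^{i(k^2t+kx)},\qquad c=(c_k)\in\ell^2(\ZZ),
\end{equation*}
and $\norm{u_0}_{L^2}^2=2\pi\norm c^2$. For $z=(a,\xi)$ and $z'=(a',\xi')$ we write $[z,z']:=a\xi'-a'\xi$. Given sensors $z_1,\ldots,z_m$, we set
\begin{equation*}
w_j:=z_j-z_1\qtq{and}\Delta_{hj}:=[w_h,w_j],\qquad 2\le h,j\le m .
\end{equation*}
Thus $\Delta_{hj}$ is twice the signed area of the triangle $z_1z_hz_j$, and $\Delta_{23}$ is the determinant $\Delta$ in \eqref{11}. We call the family \emph{resonant} if all speeds are integers and the following two conditions hold.
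\begin{itemize}
\item[(R1)] All the numbers $\Delta_{hj}$ belong to $\pi\ZZ$.
\item[(R2)] Whenever integers $n_2,\ldots,n_m,r$ satisfy $\sum n_jw_j=(0,\pi r)$, the integer
\begin{equation*}
ra_1+\frac1\pi\sum_{h<j}n_hn_j\Delta_{hj}
\end{equation*}
is even.
\end{itemize}

\begin{theorem}\label{t31}
Consider the periodic Schr\"odinger equation, and let $T>0$.
\begin{enumerate}[\upshape (i)]
\item A finite family of sensors observes it if and only if the family is not resonant.
\item Let $m=3$, let the speeds be integers, not all equal, and put $d:=\gcd(a_2-a_1,a_3-a_1)$. Observability fails if and only if $\Delta=\pi N$ with an integer $N$ such that
\begin{equation*}
\frac{N}{\gcd(N,d)}\,(a_1+a_2+a_3+d)\quad\text{is even.}
\end{equation*}
\item The estimate \eqref{11} holds for any three sensors with integer speeds.
\item A triple $(\xi_1,\xi_2,\xi_3)$ is universal if and only if $n_1\xi_1+n_2\xi_2+n_3\xi_3\notin\pi\ZZ$ whenever $n_1,n_2,n_3$ are nonzero integers with sum zero. For example, $(0,1,\sqrt2)$ is universal. Fewer than three points are never universal.
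\end{enumerate}
\end{theorem}

The proof uses the displaced parity operators of quantum mechanics \cite{Grossmann,Royer}. They keep track of the phases of the coefficients, which the graphs of \cite{JK,WW} do not record.

\begin{proof}
(i) By Theorem \ref{t11} (i) we may assume that all speeds are integers. For $z=(a,\xi)\in\ZZ\times\RR$ we define unitary operators on $\ell^2(\ZZ)$ by
\begin{equation*}
(W(z)c)_k:=e^{i(a-2k)\xi}c_{k-a},\qquad (Jc)_k:=c_{-k},\qquad R(z):=W(z)J .
\end{equation*}
One checks directly that
\begin{equation}\label{31}
W(z)W(z')=e^{i[z,z']}W(z+z')\qtq{and}JW(z)=W(-z)J .
\end{equation}
In particular $R(z)^2=1$. Furthermore,
\begin{equation}\label{32}
c_ke^{ik\xi}+c_{a-k}e^{i(a-k)\xi}=e^{ik\xi}\big((1+R(z))c\big)_k .
\end{equation}
The left side is the inner sum in \eqref{22} at the level $k^2-ak$, or twice this sum if $k=a/2$. Writing $R_j:=R(z_j)$, we obtain
\begin{equation}\label{33}
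Q(u)\asymp\sum_{j=1}^m\norm{(1+R_j)c}^2 .
\end{equation}
Up to a translation, the set of levels $\set{k^2-ak}$ is either $\set{n^2:n\ge0}$ or $\set{n^2+n:n\ge0}$. The constants in \eqref{33} therefore depend only on $T$.

For $j\ge2$ let $U_j:=R_jR_1=e^{i[z_1,w_j]}W(w_j)$. Then
\begin{equation}\label{34}
\norm{(U_j^{\pm1}-1)c}=\norm{R_1c-R_jc}\le\norm{(1+R_1)c}+\norm{(1+R_j)c}.
\end{equation}
By \eqref{31} we have $U_hU_j=e^{2i\Delta_{hj}}U_jU_h$ and
\begin{equation}\label{35}
U_2^{n_2}\cdots U_m^{n_m}=\exp\Big(i[z_1,w]+i\sum_{h<j}n_hn_j\Delta_{hj}\Big)W(w),\qquad w:=\sum n_jw_j .
\end{equation}
If $w=(0,\pi r)$ with $r\in\ZZ$, then $W(w)=1$ and $[z_1,w]=\pi ra_1$.

Suppose that (R1) or (R2) fails. Then some product of operators $U_j^{\pm1}$, say with $L$ factors, equals a scalar $\zeta\ne1$. Telescoping gives
\begin{equation*}
\abs{\zeta-1}\norm c\le L\max_j\norm{(U_j-1)c},
\end{equation*}
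and observability follows from \eqref{33} and \eqref{34}.

Suppose now that the family is resonant. By (R1) the $U_j$ generate an abelian group $G$. Let $(\delta_k)$ be the canonical basis of $\ell^2(\ZZ)$. We claim that
\begin{equation}\label{36}
\lim_{K\to\infty}\frac1K\sum_{k=K+1}^{2K}\langle g\delta_k,\delta_k\rangle=0\qtq{for all}g\in G\setminus\set1 .
\end{equation}
Write $g$ as in \eqref{35}. If the first coordinate of $w$ is nonzero, then all terms vanish. If $w=(0,y)$, then $y\notin\pi\ZZ$, for otherwise (R2) would give $g=1$. The terms are then a fixed multiple of $e^{-2iky}$, and their means tend to zero.

Fix $\varepsilon>0$. The group $G$ is the product of a finite group and a lattice. Taking the product of the finite group with a large cube, we get a finite set $F\subset G$ such that
\begin{equation*}
\sum_{j=2}^m\abs{U_jF\,\triangle\,F}<\varepsilon\abs F .
\end{equation*}
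Put $S:=\sum_{g\in F}g$. By \eqref{36}, the means over $K<k\le2K$ of $\norm{S\delta_k}^2$ and of $\norm{(U_j-1)S\delta_k}^2$ tend to $\abs F$ and $\abs{U_jF\,\triangle\,F}$, respectively. Hence there are arbitrarily large $k$ for which $v:=S\delta_k$ satisfies
\begin{equation*}
\sum_{j=2}^m\norm{(U_j-1)v}^2<\varepsilon\norm v^2 .
\end{equation*}
The vector $v$ is supported within a bounded distance of $k$, so it is orthogonal to $R_1v$ when $k$ is large. For $c:=v-R_1v$ we then have $\norm c^2=2\norm v^2>0$,
\begin{equation*}
(1+R_1)c=0\qtq{and}(1+R_j)c=(1+R_j)(1-U_j)v\quad(j\ge2).
\end{equation*}
The right side of \eqref{33} is thus at most $2\varepsilon\norm c^2$, and observability fails.
\medskip

(ii) Condition (R1) says that $\Delta=\pi N$ with $N\in\ZZ$. Write $a_j-a_1=dp_j$ and $e:=\gcd(N,d)$. The combinations of $w_2,w_3$ with first coordinate zero are given by $(n_2,n_3)=\nu(-p_3,p_2)$ with $\nu\in\ZZ$, and they equal $(0,\pi\nu N/d)$. Hence (R2) concerns the values $\nu=\mu d/e$ with $\mu\in\ZZ$, and the integer appearing there is
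\begin{equation*}
\mu\frac Ne a_1-\Big(\mu\frac de\Big)^2p_2p_3N\equiv\mu\frac Ne\,(a_1+dp_2p_3)\pmod2 .
\end{equation*}
Since $p_2$ and $p_3$ are not both even, $p_2p_3\equiv p_2+p_3+1$ modulo $2$. Therefore $a_1+dp_2p_3$ has the parity of $a_1+a_2+a_3+d$.
\medskip

(iii) Let $\norm c=1$, $y_j:=\norm{(U_j-1)c}$ and $E:=y_2^2+y_3^2$. The identity
\begin{equation*}
(U_2-1)(U_3-1)-(U_3-1)(U_2-1)=(e^{2i\Delta}-1)U_3U_2
\end{equation*}
gives $2\abs{\sin\Delta}\abs{\langle U_3U_2c,c\rangle}\le2y_2y_3\le E$. On the other hand,
\begin{equation*}
\Re\langle U_3U_2c,c\rangle=1-\tfrac12\norm{U_3U_2c-c}^2\ge1-\tfrac12(y_2+y_3)^2\ge1-E .
\end{equation*}
Hence $2\abs{\sin\Delta}\le3E$, and we conclude by \eqref{33} and \eqref{34}.
\medskip

(iv) We have $\Delta=(a_3-a_2)\xi_1+(a_1-a_3)\xi_2+(a_2-a_1)\xi_3$. Under the stated condition, (R1) fails for all distinct integer speeds, so the triple is universal. Conversely, if the condition fails for $n_1,n_2,n_3$, then the distinct even speeds $0,2n_3,-2n_2$ give $\Delta=2\sum n_j\xi_j\in\pi\ZZ$, and observability fails by (ii). The last assertion follows from Theorem \ref{t11} (ii).
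\end{proof}

Theorem \ref{t31} gives a negative answer to question (i) of \cite{JK}, which asks whether finitely many integer speeds always fail. Questions (ii) and (iii) concern the equation on $(0,\pi)$ with Dirichlet or Neumann conditions. We extend its solutions to odd or even $2\pi$-periodic functions, respectively. A non-integer speed again suffices, and the remaining case is as follows.

\begin{proposition}\label{p32}
Put $\sigma=0$ for the Dirichlet and $\sigma=1$ for the Neumann condition. Sensors $z_1,\ldots,z_m$ with integer speeds fail to observe the equation if and only if all $[z_h,z_j]$ belong to $\pi\ZZ$ and
\begin{equation*}
\sigma\sum_jn_j+\frac1\pi\sum_{h<j}n_hn_j[z_h,z_j]
\end{equation*}
is even whenever the integers $n_j$ satisfy $\sum n_jz_j\in\set0\times\pi\ZZ$.
\end{proposition}

\begin{proof}
The boundary condition reads $(1+R_0)c=0$ with $R_0:=(-1)^\sigma J$. We repeat the proof of Theorem \ref{t31} (i) with $R_0$ in place of $R_1$ and with $U_j:=R_jR_0=(-1)^\sigma W(z_j)$ for $1\le j\le m$. By \eqref{31}, the two stated conditions take the place of (R1) and (R2). The vectors $c=v-R_0v$ constructed there satisfy the boundary condition exactly.
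\end{proof}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Let all sensors start from $0$ with integer speeds. The Dirichlet problem is then never observed, as shown in \cite{JK}. The Neumann problem is observed exactly when there is an integer relation $\sum n_ja_j=0$ with $\sum n_j$ odd, for instance for the speeds $1$ and $2$.
\item Under either boundary condition, only the zero solution is invisible to a sensor with nonzero integer speed. Indeed, such a solution satisfies $U_1c=c$, so that $\abs{c_k}$ is periodic. Thus \cite[Proposition 3.3 (i)]{JK}, which we do not use, does not hold for $a\ne0$.
\end{enumerate}
\end{remarks}

For three sensors, the form $Q$ is related to a well-known operator. Let $\tau_0,\tau_1$ be the magnetic translations of $\ell^2(\ZZ^2)$ with flux $\Phi$; they are unitary and commute up to the factor $e^{i\Phi}$. Set $B:=1+\tau_0+\tau_1$, and let $\Sigma_\Phi$ be the spectrum of $\left(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right)$, the magnetic adjacency operator of the honeycomb lattice.

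\begin{TB}[{Becker, Han and Jitomirskaya \cite[Theorem 3]{BHJ}}]
If $\Phi/2\pi$ is irrational, then $\Sigma_\Phi$ is a Cantor set of measure zero.
\end{TB}

\begin{proposition}\label{p34}
Consider three sensors with odd integer speeds and $\Delta/\pi\notin\QQ$, and let $T=2\pi$. The self-adjoint operator on $L^2(0,2\pi)$ associated with the form $u_0\mapsto Q(u)$ has spectrum $3+\Sigma_{2\Delta}$, a Cantor set of measure zero.
\end{proposition}

\begin{proof}
By Parseval's identity and \eqref{32}, the operator is $3+H$ with $H:=R_1+R_2+R_3$. Any two unitaries that commute up to the factor $e^{2i\Delta}$ generate the same simple $C^*$-algebra \cite[Section VI.1]{Davidson}. We may therefore compute $\Sigma_{2\Delta}$ with $U_2,U_3$ in place of $\tau_0,\tau_1$, or with their images in the Calkin algebra. Then $B=HR_1$, and the block operator is unitarily equivalent to $H\oplus(-H)$. Thus $\Sigma_{2\Delta}$ is both the spectrum and the essential spectrum of $H\oplus(-H)$.

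Multiplication by $\sgn(k+\frac12)$ anticommutes with $H$ up to an operator of finite rank. Hence the essential spectrum of $H$ is symmetric, and so equals $\Sigma_{2\Delta}$. Since the spectrum of $H$ is contained in $\Sigma_{2\Delta}$, the result follows from Theorem B.
\end{proof}

\section{Periodic beams}\label{s4}

We turn to the $2\pi$-periodic solutions of
\begin{equation}\label{41}
u_{tt}+u_{xxxx}=0,\qquad u(0,\cdot)=u_0\in L^2,\qquad u_t(0,\cdot)=u_1\in H^{-2},
\end{equation}
where the Sobolev spaces are those of the circle. They are precisely the functions \eqref{21}, and $\norm u^2\asymp\norm{u_0}_{L^2}^2+\norm{u_1}_{H^{-2}}^2$. We first reduce observability to a uniqueness question.

\begin{lemma}\label{l41}
A finite family of sensors observes \eqref{41} if and only if it is not resonant and no nonzero solution is invisible to all of its members.
\end{lemma}

\begin{proof}
The second condition is clearly necessary. So is the first, by Theorem \ref{t31}, because the solutions of the Schr\"odinger equation also solve \eqref{41}.

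Conversely, consider the solutions with $\gamma=0$ and $c_p=0$ whenever $\abs k\le\max\abs{a_j}$. They form a closed subspace of finite codimension. Each of them can be written as $u=v+\overline w$, where $v$ and $w$ solve the Schr\"odinger equation. For every sensor, the support of $v$ has positive levels and that of $\overline w$ has negative levels. Lemma \ref{l21} and Theorem \ref{t31} give
\begin{equation*}
Q(u)\asymp Q(v)+Q(w)\asymp\norm v^2+\norm w^2=\norm u^2 .
\end{equation*}
The bounded operator that maps a solution to its records is thus bounded below on a closed subspace of finite codimension, so its range is closed. Being injective, it is bounded below on the whole space.
\end{proof}

For a solution $u$, let $V(u)$ be the set of speeds of all sensors to which $u$ is invisible. Note that $\overline u$ and $u(t,-x)$ are also solutions, with the sets of speeds $V(u)$ and $-V(u)$. We put $\kappa:=(1+\sqrt2)/2$.

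\begin{lemma}\label{l42}
Let $u$ be a nonzero solution of \eqref{41} such that $V(u)$ has at least two elements.
\begin{enumerate}[\upshape (i)]
\item The function $u$ is a trigonometric polynomial. Its degree $K:=\max\set{\abs k:c_p\ne0}$ satisfies $1\le K\le\kappa\max(\abs a,\abs{a'})$ for any two distinct $a,a'\in V(u)$.
\item At most one $a\in V(u)$ satisfies $a\notin\ZZ$ or $\abs a\ge2K$.
\item The set $V(u)$ is contained in $[0,\infty)$ or in $(-\infty,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We adapt an argument from \cite[Theorem 3.2]{JK}. We have $\gamma=0$ by \eqref{23}. Let $a<a'$, $M:=\kappa\max(\abs a,\abs{a'})$ and $f_k:=c_{(k,k^2)}$. If $\abs k>M$, then
\begin{equation*}
k^2-ak>\kappa(\kappa-1)a^2=a^2/4,
\end{equation*}
whereas every lower point has level at most $a^2/4$. By \eqref{23}, $f_k=0$ if $a\notin\ZZ$, and $\abs{f_k}=\abs{f_{a-k}}$ if $a\in\ZZ$. The same holds for $a'$. If both speeds are integers and $d:=a'-a$, then $\abs{f_{k+d}}=\abs{f_k}$ for $k>M$ and $\abs{f_{k-d}}=\abs{f_k}$ for $k<-M$. Since $f\in\ell^2$, in all cases $f_k=0$ for $\abs k>M$. The same argument for $\overline u$ deals with the lower points. Finally, $K\ge1$ because a nonzero constant is not invisible.
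\medskip

(ii) Let $a$ be such a speed. Two distinct points of the support with $\omega\ge0$ can share a level only if $k+k'=a$, and two with $\omega\le0$ only if $k+k'=-a$. Both equalities are impossible. Each level that meets the support therefore contains exactly two of its points, one with $\omega>0$ and one with $\omega<0$. By \eqref{23} their coefficients have the same modulus. Consequently,
\begin{equation*}
0=\sum_p\sgn(\omega)\,\ell_a(p)\abs{c_p}^2=\sum_pk^2\abs{c_p}^2-a\sum_p\sgn(\omega)\,k\abs{c_p}^2 .
\end{equation*}
The first sum on the right is positive, so this equation determines $a$.
\medskip

(iii) Using the two symmetries noted above, we may assume that $(K,K^2)$ belongs to the support. If $a<0$, then its level is larger than that of every other point of the support, so $a\notin V(u)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t43}
Consider the periodic beam equation \eqref{41}, and let $T>0$.
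\begin{enumerate}[\upshape (i)]
\item Two sensors with distinct non-integer speeds observe it, whatever their starting points.
\item For any four distinct real speeds there is a nonzero Laurent polynomial $P$ with integer coefficients such that the four sensors observe it whenever
\begin{equation*}
P(X_2,X_3,X_4)\ne0,\qquad X_j:=e^{i(\xi_j-\xi_1)} .
\end{equation*}
\item If $X_2,X_3,X_4$ are algebraically independent over $\QQ$, then $(\xi_1,\ldots,\xi_4)$ is universal. This is the case for almost all quadruples, and for $(0,1,\sqrt2,\sqrt3)$.
\item If three distinct integer speeds satisfy
\begin{equation}\label{42}
8(a_1^2+a_2^2+a_3^2)=3(a_1+a_2+a_3)^2,
\end{equation}
as $5,10,13$ do, then for all starting points some nonzero solution is invisible to the three sensors. Hence fewer than four points are never universal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The family is not resonant, so it suffices to combine Lemmas \ref{l41} and \ref{l42} (ii).
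\medskip

(ii) After a translation we may assume that $\xi_1=0$. By Lemma \ref{l42} (i), a solution invisible to the four sensors is supported in the finite set
\begin{equation*}
\PP_0:=\set{p\in\PP:\abs k\le\kappa\max\abs{a_j}},
\end{equation*}
which does not depend on the starting points. By \eqref{23}, these solutions form the kernel of a finite matrix $\mathcal M$. Its columns are indexed by $p\in\PP_0$, and its rows by the pairs $(j,\lambda)$ with $\lambda\in\ell_{a_j}(\PP_0)$. The entry is $X_j^k$ if $\ell_{a_j}(p)=\lambda$, and zero otherwise; here $X_1=1$.

We show that the kernel is trivial when all $\xi_j$ are zero. As in the local study of nodal sets \cite{Cheng}, we look at the first term of the Taylor series. Suppose that a nonzero trigonometric polynomial $u$ solves \eqref{41} and vanishes on the four lines $x+a_jt=0$. Write $u=\sum_{n\ge N}h_n$, where $h_n$ is a homogeneous polynomial of degree $n$ in $(t,x)$ and $h_N\ne0$. Then $h_N$ vanishes on the four lines, so it is divisible by $\prod_j(x+a_jt)$. Its degree in $x$ is therefore at least four, and $\partial_x^4h_N\ne0$. But $\partial_x^4h_N$ is the homogeneous part of degree $N-4$ of $u_{tt}+u_{xxxx}$, since all terms of $u_{tt}$ have degree at least $N-2$. This is a contradiction.

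Hence some minor $P_0$ of $\mathcal M$ of order $\abs{\PP_0}$ is nonzero at $X_2=X_3=X_4=1$. It is a Laurent polynomial with integer coefficients, and the kernel is trivial wherever $P_0\ne0$. If some speed is not an integer, we take $P:=P_0$. Otherwise we take
\begin{equation*}
P:=P_0\cdot\big(X_2^{2(a_1-a_3)}X_3^{2(a_2-a_1)}-1\big).
\end{equation*}
The second factor is a nonzero Laurent polynomial whose value is $e^{2i\Delta_{23}}-1$. In both cases $P\ne0$ also excludes resonance, and Lemma \ref{l41} applies.
\medskip

(iii) The first assertion follows from (ii). The quadruples that do not satisfy its hypothesis lie in countably many zero sets of nonzero trigonometric polynomials, so they form a null set. By the Lindemann--Weierstrass theorem \cite[Chapter 1]{Baker}, the exponentials of $\QQ$-linearly independent algebraic numbers are algebraically independent. We apply this to $i$, $i\sqrt2$ and $i\sqrt3$.
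\medskip

(iv) By \eqref{42}, $a_1+a_2+a_3=4s$ with $s\in\ZZ$, and $\sum a_j^2=6s^2$. The integers $k_j:=a_j-s$ then satisfy
\begin{equation}\label{43}
k_1+k_2+k_3=s\qtq{and}k_1^2+k_2^2+k_3^2=s^2 .
\end{equation}
No $k_j$ equals $s$, for otherwise the other two would vanish and two speeds would coincide. Set
\begin{equation*}
\varphi_j:=\tfrac12(s-k_j)(x+a_jt-\xi_j),\qquad\varphi:=\varphi_1+\varphi_2+\varphi_3,
\end{equation*}
and
\begin{equation*}
u:=4\sin\varphi_1\sin\varphi_2\sin\varphi_3=\sum_{j=1}^3\sin(\varphi-2\varphi_j)-\sin\varphi .
\end{equation*}
The product shows that $u\ne0$ and that $u$ vanishes on the three lines. Since $(s-k_j)a_j=s^2-k_j^2$, the relations \eqref{43} give, up to additive constants,
\begin{equation*}
\varphi=s^2t+sx\qtq{and}\varphi-2\varphi_j=k_j^2t+k_jx .
\end{equation*}
The sum thus shows that $u$ is a $2\pi$-periodic solution of \eqref{41}.
\end{proof}

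\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item For any integers $0<p<q$ and $r=p+q$, the speeds $p^2+q^2$, $p^2+r^2$, $q^2+r^2$ satisfy \eqref{42}. The choice $(p,q,r)=(1,2,3)$ gives \eqref{12}.
\item Theorem \ref{t43} (i) answers question (iv) of \cite{JK}. One can also see directly that the graph considered there has no cycles. Suppose that the nonzero points $(k_1,m_1),(k_2,m_1),(k_2,m_2),\ldots,(k_1,m_n)$ lie alternately on the circles $k^2+m^2=a_j(k-m)$, $j=1,2$. Adding the equations for each circle gives $\sum(k_\nu^2+m_\nu^2)=a_j\sum(k_\nu-m_\nu)$ for both $j$, so that $a_1=a_2$.
\item One non-integer and one integer speed may fail. The solution $\cos(4t+2x)-\cos(9t+3x)$ vanishes on the lines through the origin with speeds $13/5$ and $5$.
\end{enumerate}
\end{remarks}

\section{Arbitrary starting points}\label{s5}

Theorem \ref{t43} (ii) leaves out an algebraic set of starting points. We now give conditions on the speeds under which resonance is the only obstruction, wherever the sensors start.

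\begin{theorem}\label{t51}
Let $A\ge2$, and consider $m$ sensors with distinct speeds in $[-A,A]$ and arbitrary starting points.
\begin{enumerate}[\upshape (i)]
\item If $m\ge24+4\lceil\log_2\log_2A\rceil$, then no nonzero solution of \eqref{41} is invisible to all of them. Hence they observe \eqref{41} if and only if they are not resonant.
\item The same conclusions hold for $m=3$ and integer speeds, outside a set of triples of speeds that is independent of the starting points and has $O_\varepsilon(A^{2+\varepsilon})$ elements for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

We need some preparation. Let $u\ne0$ be invisible to all the sensors. By Lemma \ref{l42} and the two symmetries, we may assume that all speeds are nonnegative and that the finite support of $u$ contains lower points. Let $s_-\le s_+$ be the smallest and the largest abscissa of these lower points; both are nonzero. We write $f_k:=c_{(k,k^2)}$ again.

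Consider one of the sensors $z=(a,\xi)$, with $a\in\ZZ$ and $a\ne-(s_-+s_+)$. The function $k\mapsto-k^2-ak$ is strictly concave. Among the lower points of the support, the smallest level is therefore attained at a single point $(s,-s^2)$, where $s\in\set{s_-,s_+}$. We say that $a$ is \emph{attached} to $s$.

By \eqref{23}, the contribution of the upper points vanishes at all levels below $-s^2-as$, and does not vanish at this level. Hence the equation $k^2-ak=-s^2-as$ has integer roots $l\le r$, and by \eqref{32},
\begin{equation}\label{51}
\big((1+R(z))f\big)_k=0\quad\text{for }l<k<r,\qquad\big((1+R(z))f\big)_l\ne0 .
\end{equation}
The roots satisfy
\begin{equation}\label{52}
l+r=a,\qquad(l-s)(r-s)=2s^2,\qquad(r-l)^2=(a-2s)^2-8s^2 .
\end{equation}
Since $a-2s\ge-2\abs s$, the last equality forces $a-2s\ge2\sqrt2\abs s$. In particular $a\ge4s$, and $l-s$ and $r-s$ are positive.

Now let $a<a'$ be attached to the same $s$. The positive numbers $l'-s,r'-s$ have the same product as $l-s,r-s$ and a larger sum. Therefore
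\begin{equation}\label{53}
l'<l\le r<r'\qtq{and}(r'-l')^2\ge(a'-a)(a'+a-4s)\ge a(a'-a).
\end{equation}

By \eqref{51}, each speed yields a maximal interval on which $f$ is symmetric up to phases. Two such symmetries produce a period, and the next lemma shows that a short period would extend a third symmetry too far. The idea is familiar from the study of periods of words; compare \cite{FW}.

\begin{lemma}\label{l52}
If $a<a'<a''$ are attached to the same $s$, then $r-l\le2(a''-a')$.
\end{lemma}

\begin{proof}
Let $\xi,\xi',\xi''$ be the starting points and $d:=a''-a'$. If $l\le k\le r$, then both $k$ and $a'-k$ belong to $(l',r')\subset(l'',r'')$. Applying \eqref{51} for $a'$ and then for $a''$, we get
\begin{equation}\label{54}
f_k=\theta\zeta^kf_{k+d}\qquad(l\le k\le r),
\end{equation}
where $\zeta:=e^{2i(\xi''-\xi')}$ and $\theta$ is a unimodular number independent of $k$.

If $l\le k<r-d$, then $k+d$ and $a-k-d$ belong to $(l,r)$. We use \eqref{54} at $k$, then \eqref{51} for $a$ at $k+d$, and then \eqref{54} at $a-k-d$. This gives
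\begin{equation*}
f_k=-\theta\zeta^k\,e^{i(a-2k-2d)\xi}\,\theta\zeta^{a-k-d}f_{a-k}=-\eta\,(R(z)f)_k,\qquad\eta:=\theta^2\zeta^{a-d}e^{-2id\xi}.
\end{equation*}
Thus $((1+R(z))f)_k=(1-\overline\eta)f_k$ for these $k$, with $\eta$ independent of $k$. If $r-l>2d$, we may take $k=l$ and $k=l+d$. By \eqref{54} the two values have the same modulus. By \eqref{51} the first is nonzero and the second is zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t51}]
By Lemma \ref{l41} we only need to rule out a solution $u$ as above.

(i) We discard the smallest speed, the speed $-(s_-+s_+)$, and the exceptional speed of Lemma \ref{l42} (ii), when these occur. At least $m-3$ speeds remain. By Lemma \ref{l42} they are integers in $[K/\kappa,2K)$, and each is attached to $s_-$ or to $s_+$.

Let $b_1<\cdots<b_n$ be the remaining speeds attached to one $s$, and set $x_j:=(b_j-b_1)/b_1$. Then $x_j<2\kappa-1=\sqrt2$. For $j\le n-2$, \eqref{53} and Lemma \ref{l52} give $b_1(b_j-b_1)\le4(b_{j+2}-b_{j+1})^2$, that is,
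\begin{equation}\label{55}
x_{j+2}\ge x_{j+1}+\tfrac12\sqrt{x_j}.
\end{equation}
Put $L:=\lceil\log_2\log_2A\rceil$, and suppose that $n\ge2L+11$. We have $4x_2\ge1/A$, and $4x_{j+2}\ge\sqrt{4x_j}$ by \eqref{55}. Hence
\begin{equation*}
4x_{2L+2}\ge A^{-2^{-L}}\ge\tfrac12 .
\end{equation*}
For $j\ge2L+2$, \eqref{55} now gives $x_{j+2}-x_{j+1}\ge\sqrt2/8$. Eight such steps yield $x_{2L+11}\ge\sqrt2$, which is impossible. Thus $n\le2L+10$, and $m\le4L+23$.
\medskip

(ii) By Lemma \ref{l42} (i) there are $O(A^2)$ possible pairs $(s_-,s_+)$. By \eqref{52}, each of the three speeds is either $-(s_-+s_+)$ or of the form $2s+e+2s^2/e$, where $s\in\set{s_-,s_+}$ and $e$ is a positive divisor of $2s^2$. A positive integer $N$ has $O_\varepsilon(N^\varepsilon)$ divisors for every $\varepsilon>0$, so each pair accounts for $O_\varepsilon(A^\varepsilon)$ triples. Allowing nonpositive speeds at most doubles the count.
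\end{proof}

\section{Open problems}\label{s6}

The following questions are left unanswered by our proofs.

\begin{enumerate}[\upshape (i)]
\item Can a nonzero solution of \eqref{41} vanish on lines with four different speeds? The proof of Theorem \ref{t43} excludes this for concurrent lines and for generic ones. Even an absolute constant in Theorem \ref{t51} (i) would require a new argument, since \eqref{55} allows arbitrarily long sequences.
\item Does \eqref{42} describe all triples of distinct speeds that fail to observe the beam for every choice of starting points?
\item Can algebraic independence in Theorem \ref{t43} (iii) be replaced by a linear condition on the starting points, as in Theorem \ref{t31} (iv)?
\end{enumerate}

\end{document}
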